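# Sweep Order and the Price of a Mislabeled Example in k-Best Online Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The k-best perceptron decodes the k highest-scoring labelings of an example and sweeps through them once, updating on each labeling that is still violated. On separable data its mistake bound depends neither on k nor on the order of the sweep. In this paper we ask whether the order matters when some examples are mislabeled, and we show that it changes the exponent of k. For a fixed margin, the worst-case number of mistakes caused per mislabeled example is $\Theta(k)$ for the worst-first order, $\Theta(k^{3/4})$ for the best-first order, $\Theta(\sqrt{k\log k})$ for a random order, and $\Theta(\sqrt k)$ for a new order computed from the k-best MIRA step. The last three orders are optimal among deterministic score-based rules, randomized score-based rules and all rules, respectively. The bounds are tight up to absolute constants, jointly in k and the margin. The best-first bound extends to k-best passive-aggressive learning. Previous valid guarantees for these algorithms were linear in k.

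**Keywords:** structured learning, k-best approach, perceptron, label noise, mistake bounds

## 1. Introduction

In sequence labeling, a learner has to separate the correct labeling of a sentence from a very large set of competitors. Online k-best algorithms work with the k competitors that currently have the highest scores. Mančev and Todorović [1] introduced especially simple algorithms of this kind, the k-best perceptron and the k-best passive-aggressive (PA) algorithm. They process the list one labeling at a time, so each update affects which of the later labelings are still violated.

Such an algorithm has to choose an order for the list. A decoder returns the best labeling first, but the analysis in [1] makes no use of this, and on separable data every order has the same guarantee. We study the choice on data with corrupted examples. One such example can trigger k harmful updates, which the learner later undoes by making mistakes on clean examples. We call the worst-case number of mistakes per corrupted example the *price* of the ordering rule.

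The main contributions are:

- Determining the price of four ordering rules up to absolute constants, for every k and every margin at most one fifth of the radius of the data. For a fixed margin the prices grow as $k$, $k^{3/4}$, $\sqrt{k\log k}$ and $\sqrt k$.
- Proving lower bounds for whole classes of rules. If only scores are used, best-first is the optimal deterministic order and shuffling is the optimal randomized order. If feature vectors are also used, a new polynomial-time order is optimal.
- Proving a cumulative loss bound that is sublinear in k for the k-best PA algorithm and its restricted version.
- Showing that the k-independent bound for inseparable data stated in [1, Theorem 3] fails for every order.

The paper is organized as follows. Section 2 reviews related work and Section 3 defines the model. Section 4 analyzes the ordering rules and gives the upper and lower bounds. Section 5 compares the results and Section 6 concludes. Two lemmas are proved in the Appendix.

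## 2. Related work

Freund and Schapire [2] bounded the mistakes of the perceptron on inseparable data, and Collins [3] extended the bound to structured outputs. Mohri and Rostamizadeh [4] survey and generalize such bounds. They apply to a k-best sweep if each listed labeling is treated as a separate example, but the loss of the comparator is then counted up to k times. The same factor appears in the bound for the restricted k-best PA algorithm [1, Corollary 1], which extends the single best analysis of Crammer et al. [5]. As far as we know, these are the best earlier guarantees for k-best sweeps. They give a price linear in k.

Other algorithms handle the constraints of an example jointly, so no order arises. The k-best MIRA [6] solves a quadratic program over the list. Amit et al. [7] average separate projections, and Dror and Reichart [8] update on a convex combination of violations.

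The order of updates has been studied widely in finite-sum optimization. Safran and Shamir [9] prove lower bounds for shuffled and fixed orders, and Lu et al. [10] construct orders that improve on shuffling by balancing gradients. Those results concern convergence on a fixed objective, whereas we measure the damage that a sweep does to later predictions. We borrow two techniques. Lemma 2 compares later iterates with an earlier one, as in the last-iterate analysis of Shamir and Zhang [11]. Lemma 3 uses the standard rounding argument for balancing vectors [12].

## 3. k-best sweeps and corrupted examples

An example $(\boldsymbol x^n,\boldsymbol y^n)$ has a finite set of admissible labelings. Under weights $\mathbf w$, a labeling $\boldsymbol y$ has the score $\mathbf w\cdot\mathbf F(\boldsymbol x^n,\boldsymbol y)$. We write $\Delta\mathbf F_n(\boldsymbol y)=\mathbf F(\boldsymbol x^n,\boldsymbol y^n)-\mathbf F(\boldsymbol x^n,\boldsymbol y)$ and scale the features so that $\|\Delta\mathbf F_n(\boldsymbol y)\|\le1$.

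The k-best perceptron starts from $\mathbf w=\mathbf 0$. On each example it predicts a labeling $\widehat{\boldsymbol y}^n$ of highest score and lists the k labelings of highest score, or all of them if there are fewer. Ties are broken against $\boldsymbol y^n$. If $\boldsymbol y^n$ is listed, we drop it, since it cannot change the weights. An *ordering rule* arranges the remaining difference vectors as $\mathbf f_1,\dots,\mathbf f_m$, where $m\le k$. Starting from $\mathbf w^0=\mathbf w$, the *sweep* is

$$
\mathbf w^j=\begin{cases}\mathbf w^{j-1}+\mathbf f_j,&\text{if }\mathbf w^{j-1}\cdot\mathbf f_j\le0,\\ \mathbf w^{j-1},&\text{otherwise.}\end{cases}\tag{1}
$$

In the first case we say that the labeling *fires*. The *displacement* and the *total violation* of the sweep are

$$
\mathbf z=\mathbf w^m-\mathbf w^0,\qquad Q=\sum_{j=1}^m\max\{0,-\mathbf w^{j-1}\cdot\mathbf f_j\}.
$$

Expanding the squares in (1) gives

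$$
\|\mathbf w^m\|^2=\|\mathbf w^0\|^2-2Q+\sum_{j\text{ fires}}\|\mathbf f_j\|^2.\tag{2}
$$

A rule is *score-based* if it uses only the earlier examples, the names and initial scores of the current labelings, and random bits. Examples are the *best-first* order (decreasing score), the *worst-first* order (increasing score) and the *shuffled* order (a fresh uniform permutation). A general rule may also inspect the vectors $\mathbf f_j$.

An adversary fixes a unit vector $\mathbf u$ and a margin $\gamma=1/\rho$, where we assume $\rho\ge5$. It then presents a bounded number of examples. Each may depend on the past, but not on the random bits used to order it. Define

$$
\epsilon_n=\max\Big\{0,\ \gamma-\min_{\boldsymbol y\ne\boldsymbol y^n}\mathbf u\cdot\Delta\mathbf F_n(\boldsymbol y)\Big\}.
$$

An example is *clean* if $\epsilon_n=0$ and *corrupted* otherwise. A corrupted example is *mislabeled* if some other labeling beats all its competitors by $\gamma$ under $\mathbf u$. Our upper bounds allow arbitrary corruption, while our lower bounds need only mislabeling.

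Let $M$ be the number of examples with $\widehat{\boldsymbol y}^n\ne\boldsymbol y^n$. Each of them causes at least one update, whatever the order. The *price* of a rule is

$$
\limsup_{B\to\infty}\ \frac1B\,\sup\mathbb E M,
$$

where the supremum is over all dimensions and all adversaries that present at most $B$ corrupted examples. With $\Lambda=\log_2(1+k/\rho)$, the prices will be expressed through

$$
\begin{aligned}
P_1&=\rho k,& P_2&=\min\{\rho k,\ \rho^{4/3}k^{2/3}+\rho k^{3/4}\},\\
P_3&=\min\{\rho k,\ \rho^2\Lambda+\rho\sqrt{k\Lambda}\},\qquad& P_4&=\min\{\rho k,\ \rho^2+\rho\sqrt k\}.
\end{aligned}
$$

All four are at least $\rho\sqrt k$, and all equal $\rho k$ when $k\le\rho$. The letter $c$ denotes a positive absolute constant, which may change from line to line.

## 4. Ordering rules

A corrupted example does harm through its displacement. By (2), its total violation is paid for out of $\|\mathbf w\|^2$, which grows by at most one per update. A good order should therefore make a large displacement impossible without a large total violation. We prove such an inequality for three orders, convert the inequalities into mistake bounds, and then show that these bounds are tight.

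### 4.1. Best-first order

We allow costs and fractional steps here, because Section 4.6 needs them. The perceptron is the case $L_j=0$, $\delta_j\in\{0,1\}$.

**Lemma 1.** *Let $\mathbf w^j=\mathbf w^{j-1}+\delta_j\mathbf f_j$ for $j=1,\dots,m$, where $m\le k$, $\delta_j\in[0,1]$ and $\|\mathbf f_j\|\le1$. Suppose that $a_j=L_j-\mathbf w^0\cdot\mathbf f_j$ is non-increasing in $j$, and that $q_j=L_j-\mathbf w^{j-1}\cdot\mathbf f_j$ is non-negative whenever $\delta_j>0$. Then, with $Q=\sum_j\delta_jq_j$,*

$$
\|\mathbf z\|^2\le k\big(1+\sqrt{8Q}\big).
$$

*Proof.* Since $(\mathbf w^{j-1}-\mathbf w^0)\cdot\mathbf f_j=a_j-q_j$, we have

$$
\|\mathbf z\|^2=\sum_j\big(2\delta_j(a_j-q_j)+\delta_j^2\|\mathbf f_j\|^2\big)\le2\sum_j\delta_ja_j+k.\tag{3}
$$

Let $T=\sum_j\delta_j\le k$. If $T\le\sqrt{2Q}$, then $\|\mathbf z\|^2\le T^2\le k\sqrt{2Q}$ and we are done.

Otherwise divide $[0,T]$ into consecutive intervals of lengths $\delta_j$, and let $a(t)=a_j$ and $q(t)=q_j$ on the $j$th interval. On that interval $\|\mathbf w^{j-1}-\mathbf w^0\|\le t$, so $a(t)\le q(t)+t$. As $a$ is non-increasing, for $0<t\le T$,

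$$
\sum_j\delta_ja_j=\int_0^Ta\le\frac Tt\int_0^ta\le T\Big(\frac Qt+\frac t2\Big).
$$

Take $t=\sqrt{2Q}$, or let $t\to0$ if $Q=0$. The right side becomes $T\sqrt{2Q}$, and (3) gives the claim. ∎

### 4.2. Shuffled order

**Lemma 2.** *Let $\tau\ge1$ be an integer, and let $J$ be the least non-negative integer with $2^J\tau\ge k$. For any initial weights and any list, the shuffled sweep satisfies*

$$
\mathbb E\|\mathbf z\|\le2\tau+6\sqrt k+\sqrt{6J\,\mathbb EQ}.
$$

*Proof.* For $0\le t<m$ put $p_t=\mathbb E\max\{0,-\mathbf w^t\cdot\mathbf f_{t+1}\}$, so that $\sum_tp_t=\mathbb EQ$. For $t\ge m$ put $p_t=0$ and $\mathbf w^t=\mathbf w^m$. If $t<j\le m$, then (1) gives

$$
\|\mathbf w^j-\mathbf w^t\|^2-\|\mathbf w^{j-1}-\mathbf w^t\|^2\le2\max\{0,-\mathbf w^t\cdot\mathbf f_j\}+1.
$$

Conditionally on the first $t$ visited labelings, $\mathbf f_j$ and $\mathbf f_{t+1}$ have the same distribution. Hence, for all $t<t'$,

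$$
\mathbb E\|\mathbf w^{t'}-\mathbf w^t\|^2\le(t'-t)(2p_t+1).\tag{4}
$$

For $i=0,\dots,J$, let $t_i$ minimize $p_t$ over the integers in $[2^i\tau,2^{i+1}\tau)$, and let $\sigma_i$ be the sum of $p_t$ over these integers. Then $p_{t_i}\le \sigma_i/(2^i\tau)$ and $t_{i+1}-t_i\le3\cdot2^i\tau$. By (4),

$$
\mathbb E\|\mathbf w^{t_{i+1}}-\mathbf w^{t_i}\|\le\sqrt{6\sigma_i}+\sqrt{3\cdot2^i\tau}\qquad(0\le i<J).
$$

The first terms sum to at most $\sqrt{6J\,\mathbb EQ}$ by the Cauchy–Schwarz inequality. Since $2^i\tau<k$ for $i<J$, the second terms sum to at most $\sqrt{3k}/(1-2^{-1/2})\le6\sqrt k$. Finally, $\|\mathbf w^{t_0}-\mathbf w^0\|\le2\tau$ and $\mathbf w^{t_J}=\mathbf w^m$. ∎

### 4.3. MIRA-guided order

The factor $J$ can be removed if the rule inspects the feature vectors. The convex quadratic program in Algorithm 1 is the dual of the k-best MIRA step of [1] with zero cost and $C=1$. It serves only to choose the order, and every update is still made by (1).

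> **Algorithm 1: MIRA-guided sweep**
>
> **Input:** weights $\mathbf w$ and listed vectors $\mathbf f_1,\dots,\mathbf f_m$, numbered arbitrarily
>
> 1. Find $\boldsymbol\alpha\in[0,1]^m$ that minimizes $\|\mathbf w+\sum_j\alpha_j\mathbf f_j\|$.
> 2. For $j=1,\dots,m$, replace $\alpha_j$ by whichever of $0$ and $1$ makes this norm smaller. Let $S=\{j:\alpha_j=1\}$.
> 3. While some unvisited member of $S$ would fire under the current weights, visit it.
> 4. Visit the remaining labelings in any order.

**Lemma 3.** *The MIRA-guided sweep satisfies $\|\mathbf z\|\le\sqrt{2Q}+2\sqrt k$.*

*Proof.* Let $Z=\{\mathbf w+\sum_j\alpha_j\mathbf f_j:\boldsymbol\alpha\in[0,1]^m\}$, and let $\mathbf p$ be its point of least norm. By convexity,

$$
\|\mathbf v-\mathbf p\|^2\le\|\mathbf v\|^2-\|\mathbf p\|^2\qquad(\mathbf v\in Z).\tag{5}
$$

Replacing $\alpha_j$ by a Bernoulli variable of mean $\alpha_j$ increases the expected squared norm by $\alpha_j(1-\alpha_j)\|\mathbf f_j\|^2\le1/4$. Step 2 does at least as well, so $\mathbf w_S=\mathbf w+\sum_{j\in S}\mathbf f_j$ satisfies $\|\mathbf w_S\|^2\le\|\mathbf p\|^2+k/4$.

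Let $\bar{\mathbf w}$ be the weights after step 3. Every unvisited $j\in S$ has $\bar{\mathbf w}\cdot\mathbf f_j>0$. Summing gives $\bar{\mathbf w}\cdot(\mathbf w_S-\bar{\mathbf w})\ge0$, and therefore $\|\bar{\mathbf w}\|\le\|\mathbf w_S\|$. Applying (2) to steps 3 and 4 separately, we get

$$
\|\mathbf w^0\|^2\le\|\bar{\mathbf w}\|^2+2Q\le\|\mathbf p\|^2+2Q+\frac k4,\qquad
\|\mathbf w^m\|^2\le\|\bar{\mathbf w}\|^2+k\le\|\mathbf p\|^2+\frac{5k}4.
$$

Both $\mathbf w^0$ and $\mathbf w^m$ lie in $Z$, so the claim follows from (5) and the triangle inequality. ∎

### 4.4. Mistake bounds

**Theorem 1.** *Let $P=P_1$ for an arbitrary ordering rule, $P=P_2$ for the best-first order, $P=P_3$ for the shuffled order and $P=P_4$ for the MIRA-guided order. Against every adversary, the k-best perceptron satisfies*

$$
\mathbb EM\le c\Big(\rho^2+\mathbb E\sum_n\min\{k\rho\,\epsilon_n,\ P\}\Big).
$$

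*In particular, $\mathbb EM\le c(\rho^2+BP)$ if at most $B$ examples are corrupted.*

*Proof.* Put $\lambda=\min\{1,P/k\}$, so that $1/\lambda\le1+k/P$. We first show that, conditionally on the past and on the current example,

$$
\rho\,\mathbb E\|\mathbf z\|\le\frac\lambda4\,\mathbb EQ+cP.\tag{6}
$$

If $P=\rho k$, this follows from $\|\mathbf z\|\le k$. So assume $P<\rho k$, which implies $k>\rho$ and $\Lambda>1$.

For the best-first order, Lemma 1 and Young's inequality give

$$
\rho\|\mathbf z\|\le\rho\sqrt k+\rho\sqrt k\,(8Q)^{1/4}\le P+\frac\lambda4Q+c\,(\rho^4k^2/\lambda)^{1/3}.
$$

Here $\rho^4k^2/\lambda\le\rho^4k^2+\rho^4k^3/P\le2P^3$, which proves (6).

For the shuffled order, apply Lemma 2 with $\tau=\lceil\rho\rceil$, for which $J\le2\Lambda$. This gives

$$
\rho\,\mathbb E\|\mathbf z\|\le4\rho^2+6\rho\sqrt k+\rho\sqrt{12\Lambda\,\mathbb EQ}\le6P+\frac\lambda4\mathbb EQ+\frac{12\rho^2\Lambda}\lambda.
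$$

Here $\rho^2\Lambda/\lambda\le\rho^2\Lambda+\rho^2\Lambda k/P\le2P$, which again proves (6). For the MIRA-guided order, use Lemma 3 and the same calculation with $1$ in place of $\Lambda$.

Now let $\mathcal B=\{n:k\rho\epsilon_n>P\}$. Let $G$ be the number of updates on examples outside $\mathcal B$, and let $H=\sum_{n\notin\mathcal B}k\rho\epsilon_n$. Denote the final weights by $\mathbf w_{\rm end}$, and the displacement and total violation on example $n$ by $\mathbf z_n$ and $Q_n$. Summing (2) gives, with room to spare,

$$
\|\mathbf w_{\rm end}\|^2+\sum_nQ_n\le2G+2k|\mathcal B|.\tag{7}
$$

An update on example $n$ increases $\rho\,\mathbf u\cdot\mathbf w$ by at least $1-\rho\epsilon_n$. Using this outside $\mathcal B$, and $\mathbf u\cdot\mathbf z_n\ge-\|\mathbf z_n\|$ on $\mathcal B$, we obtain

$$
G\le H+\rho\|\mathbf w_{\rm end}\|+\rho\sum_{n\in\mathcal B}\|\mathbf z_n\|.\tag{8}
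$$

By (7), and since $\sqrt{|\mathcal B|}\le|\mathcal B|$,

$$
\rho\|\mathbf w_{\rm end}\|\le\rho\sqrt{2G}+\rho\sqrt{2k|\mathcal B|}\le G/4+2\rho^2+2P|\mathcal B|.
$$

Whether $n\in\mathcal B$ is determined before the $n$th list is ordered. We may therefore sum (6) over $\mathcal B$ and apply (7):

$$
\rho\,\mathbb E\sum_{n\in\mathcal B}\|\mathbf z_n\|\le\frac\lambda2\,\mathbb E\big(G+k|\mathcal B|\big)+cP\,\mathbb E|\mathcal B|\le\frac12\mathbb EG+cP\,\mathbb E|\mathcal B|.
$$

Substitution into (8) yields

$$
\mathbb EG\le c\big(\rho^2+\mathbb EH+P\,\mathbb E|\mathcal B|\big).\tag{9}
$$

The theorem follows from $M\le G+|\mathcal B|$. ∎

None of the rules uses $\mathbf u$ or $\gamma$. On a fixed training set, the bound can thus be minimized over both.

### 4.5. Lower bounds

We specify an example by the difference vectors $\mathbf f_1,\dots,\mathbf f_m$ of its wrong labelings. Any such family occurs in a two-label chunking problem. Take a sentence of length $m$ and forbid the transition from O to I, so that the labelings are $\mathrm I^j\mathrm O^{m-j}$. Let $\mathrm O^m$ be the given labeling. Let O emit the zero vector, and let I at position $t$ emit $\mathbf f_{t-1}-\mathbf f_t$, where $\mathbf f_0=\mathbf 0$. Then $\mathrm I^j\mathrm O^{m-j}$ has the difference vector $\mathbf f_j$ and the score $-\mathbf w\cdot\mathbf f_j$.

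When the weights are large, the adversary can make the sweep follow a one-dimensional process. A *pattern* consists of at most $k$ entries $(a_j,b_j)$ with $a_j\ge0$ and $0<b_j\le1/2$. Its *ideal sweep*, in a given order, starts at position $\zeta=0$ with $Q^\circ=0$. An entry fires if $\zeta b_j\le a_j$. It then adds $a_j-\zeta b_j$ to $Q^\circ$ and $b_j$ to $\zeta$.

We work in $\mathbb R^{k+2}$. Suppose that $W=\|\mathbf w\|$ is large and $|\mathbf u\cdot\mathbf w|\le k$. Let $\mathbf g$ be the unit vector in the plane of $\mathbf u$ and $\mathbf w$ with $\mathbf g\cdot\mathbf w=0$ and $\mathbf g\cdot\mathbf u<0$. For a small $\eta>0$ put $\eta_j=j\eta/k$. The *attack* built from a numbered pattern is the example with difference vectors

$$
\mathbf f_j=b_j\mathbf g-\frac{a_j+\eta_j}{W^2}\,\mathbf w,\qquad \mathbf f_*=\frac{\mathbf w}{4W}-\frac34\mathbf u.\tag{10}
$$

Labeling $j$ has the score $a_j+\eta_j$, which does not reveal $b_j$. The extra labeling $*$ is the one that $\mathbf u$ prefers.

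**Lemma 4.** *Fix an ordering rule, a pattern and a number $s\ge1/2$. Suppose that in every attack the adversary can number the entries, possibly at random, so that the ideal sweep in the order chosen by the rule always ends at $\zeta\ge s$ and, conditionally on the past,*

$$
\mathbb EQ^\circ\le k+\rho s/8.\tag{11}
$$

*Then there is $B_0$ such that, for every $B\ge B_0$, some adversary forces*

$$
\mathbb EM\ge\frac{\rho s}4\Big\lfloor\frac{B-B_0}{19}\Big\rfloor
$$

*using only clean examples and at most $B$ mislabeled ones.*

The next lemma supplies the pattern used against randomized rules. Both lemmas are proved in the Appendix.

**Lemma 5.** *For all integers $h,J\ge1$ with $12^Jh\le k$, there is a pattern with all $a_j$ equal whose ideal sweep ends at $\zeta\ge Jh$ in every order, and has $\mathbb EQ^\circ\le3Jh^2$ in a uniformly random order.*

**Theorem 2.** *For all $k\ge1$ and $\rho\ge5$, the price of the k-best perceptron is at least*

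1. *$cP_1$ for the worst-first order;*
2. *$cP_2$ for every deterministic score-based rule;*
3. *$cP_3$ for every randomized score-based rule;*
4. *$cP_4$ for every ordering rule.*

*This holds in dimension $k+2$, with every corrupted example mislabeled.*

*Proof.* By Lemma 4, it suffices to satisfy (11) with $\rho s\ge cP_i$ in case $i$.

*Case 1.* Take $a_j=(j-1)/4$ and $b_j=1/2$ for $j=1,\dots,k$. The scores increase with $j$, so the entries are visited in this order. Each fires with equality. Thus $Q^\circ=0$ and $s=k/2$.

*Case 2.* For an integer $1\le h\le k$, let all $a_j=h/4$. Put $b_j=1/2$ for $j\le h$, and $b_j=h/(4\zeta_{j-1})$ for $h<j\le k$, where $\zeta_j=b_1+\dots+b_j$. Since $\zeta_h=h/2$, all $b_j$ are at most $1/2$.

In the order $1,\dots,k$ every entry fires, and only the first $h$ contribute to $Q^\circ$. Hence $Q^\circ\le h^2/4$. Each later entry increases $\zeta^2$ by at least $h/2$, so

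$$
\zeta_k^2\ge h^2/4+(k-h)h/2\ge kh/4.
$$

We take $s=\sqrt{kh}/2$. The scores in (10) do not depend on the numbering of the entries. The adversary therefore knows which permutation the rule will choose, and renumbers the entries so that they are visited in the order above. Now let

$$
h=\Big\lfloor\min\Big\{k,\ \max\big\{\sqrt k,\ (\rho^2k/16)^{1/3}\big\}\Big\}\Big\rfloor.
$$

Either $h^2\le k$, or $h^3\le\rho^2k/16$ and then $h^2/4\le\rho s/8$. In both cases (11) holds, and $\rho s\ge cP_2$.

*Case 4.* Let $s=\min\{k/2,\max\{\sqrt k,\rho/8\}\}$, and take $k$ identical entries with $a_j=s^2/k$ and $b_j=s/k$. In any order they all fire and the sweep ends at $s$. Moreover $Q^\circ\le s^2\le k+\rho s/8$ and $\rho s\ge cP_4$.

*Case 3.* If $k<144\rho$, then $P_3\le8P_4$ and Case 4 applies. Otherwise put

$$
J=\lfloor\log_{144}(k/\rho)\rfloor,\qquad h=\Big\lfloor\max\big\{\rho/24,\ \sqrt{k/(3J)}\big\}\Big\rfloor,\qquad s=Jh.
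$$

Then $h,J\ge1$ and $12^Jh\le\sqrt{k/\rho}\,\max\{\rho,\sqrt k\}\le k$. Use the pattern of Lemma 5, with a fresh uniformly random numbering in every attack. The scores do not depend on the numbering, so any score-based rule visits the entries in a uniformly random order. The choice of $h$ gives $3Jh^2\le\max\{\rho s/8,k\}$, which implies (11). Since $J\ge c\Lambda$, we have $\rho s\ge cP_3$. ∎

### 4.6. k-best passive-aggressive algorithms

Let $L$ be a non-negative cost with $L(\boldsymbol y^n,\boldsymbol y^n)=0$. Define $\ell_n(\mathbf w;\boldsymbol y)=L(\boldsymbol y^n,\boldsymbol y)-\mathbf w\cdot\Delta\mathbf F_n(\boldsymbol y)$ and $\ell_n(\mathbf w)=\max_{\boldsymbol y}\ell_n(\mathbf w;\boldsymbol y)$. The k-best PA algorithm [1] lists the k labelings of largest loss, and best-first now means decreasing initial loss. On a labeling with cost $L_j$ and current loss $q_j$, it adds $\delta_j\mathbf f_j$ to the weights, where

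$$
\delta_j=\min\big\{C,\ q_j/\|\mathbf f_j\|^2\big\}\ \text{ if }q_j>0,\qquad \delta_j=0\ \text{ otherwise}.
$$

The restricted version also skips a labeling whose current loss is smaller than that of the current highest-scoring labeling. As in [1, Theorem 1], we assume $L\le C$. Dividing the weights, costs and steps by $C$, we may take $C=1$.

**Theorem 3.** *Let $\|\Delta\mathbf F_n(\boldsymbol y)\|\le1$ and $L\le C=1$. For any vector $\mathbf v$ put $\rho=\max\{5,\|\mathbf v\|\}$. With the best-first order, both the k-best PA algorithm and its restricted version satisfy*

$$
\sum_nL(\boldsymbol y^n,\widehat{\boldsymbol y}^n)^2\le c\Big(\rho^2+\sum_n\min\{k\,\ell_n(\mathbf v),\ P_2\}\Big).
$$

*For the unrestricted algorithm with the 0–1 cost, the price of the best-first order is $\Theta(P_2)$.*

*Proof.* Let $\mathcal B=\{n:k\ell_n(\mathbf v)>P_2\}$ and $H=\sum_{n\notin\mathcal B}k\ell_n(\mathbf v)$. Let $G$ be the sum of $\delta_jL_j$ over all updates outside $\mathcal B$, and define $Q_n$ as in Lemma 1.

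A non-zero step satisfies $\delta_j\|\mathbf f_j\|^2\le q_j$. It therefore changes $\|\mathbf w\|^2$ by

$$
2\delta_j(L_j-q_j)+\delta_j^2\|\mathbf f_j\|^2\le2\delta_jL_j-\delta_jq_j,
$$

which gives (7). It increases $\mathbf v\cdot\mathbf w$ by at least $\delta_jL_j-\ell_n(\mathbf v)$, which gives (8). Lemma 1 gives (6) as before. Hence (9) holds with $P=P_2$.

Write $\widehat L=L(\boldsymbol y^n,\widehat{\boldsymbol y}^n)$ and suppose $\widehat L>0$. The first listed labeling maximizes the loss, so $q_1\ge\ell_n(\mathbf w;\widehat{\boldsymbol y}^n)\ge\widehat L$, and neither algorithm skips it. Thus $\delta_1\ge\widehat L$. Its loss is at least that of $\widehat{\boldsymbol y}^n$ while its score is no higher, so also $L_1\ge\widehat L$. The cumulative squared cost is therefore at most $G+|\mathcal B|$, which proves the bound.

For the 0–1 cost, taking $\mathbf v=\rho\mathbf u$ shows that the price is at most $cP_2$. Conversely, in the construction for Case 2 of Theorem 2, every visited labeling has $\mathbf w^{j-1}\cdot\mathbf f_j\le0$. Its loss is at least one, so $\delta_j=1$. The 0–1 cost also preserves the order of the wrong labelings. The unrestricted algorithm thus follows the same trajectory as the perceptron and makes the same mistakes. ∎

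## 5. Results and discussion

Theorems 1 and 2 together give the following classification.

**Corollary 1.** *For all $k\ge1$ and $\rho\ge5$, the prices of the k-best perceptron are those in Table 1, up to absolute constant factors.*

| Order | Price | Fixed $\rho$, $k\to\infty$ | Status |
|---|---|---|---|
| Worst-first | $\rho k$ | $k$ | worst of all rules |
| Best-first | $\min\{\rho k,\ \rho^{4/3}k^{2/3}+\rho k^{3/4}\}$ | $k^{3/4}$ | optimal deterministic score-based rule |
| Shuffled | $\min\{\rho k,\ \rho^2\Lambda+\rho\sqrt{k\Lambda}\}$ | $\sqrt{k\log k}$ | optimal score-based rule |
| MIRA-guided | $\min\{\rho k,\ \rho^2+\rho\sqrt k\}$ | $\sqrt k$ | optimal rule |

**Table 1.** Worst-case mistakes per corrupted example. Here $\rho$ is the ratio of radius to margin and $\Lambda=\log_2(1+k/\rho)$.

### 5.1. Comparison with earlier bounds

Applying the hinge-loss bound [4, Corollary 1] to the listed vectors shows that the number $U$ of updates satisfies $U\le\rho\sqrt U+\sum_nk\rho\epsilon_n$. Theorem 1 recovers this up to a constant and caps every summand at $P$. Theorem 3 caps the summands of the bound $\|\mathbf v\|^2+2k\sum_n\ell_n(\mathbf v)$, which follows from [1, Corollary 1], and it needs no additional decoding. By Case 1 of Theorem 2, no analysis that ignores the order could improve the linear price.

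Theorem 3 of [1] asserts that the Freund–Schapire bound holds unchanged for the k-best perceptron. With the square missing from its printed statement restored, that bound is $\rho^2(1+D)^2$, where $D^2=\sum_n\epsilon_n^2\le B(1+\gamma)^2$. It would give a price of at most $(\rho+1)^2$ for all k. This contradicts Case 4 of Theorem 2 for large k, whatever the order.

The argument in [1] adds one private coordinate per example. That coordinate acquires weight after the first update and then alters the remaining tests on the same list, so the extended and original runs can differ. Applying [2] to each listed vector gives the valid bound $\rho^2(1+\sqrt k\,D)^2$. The separable bound of [1] is not affected.

### 5.2. Regimes and limitations

The best-first price has three regimes. It is of order $\rho k$ for $k\le\rho$, of order $\rho^{4/3}k^{2/3}$ for $\rho\le k\le\rho^4$, and of order $\rho k^{3/4}$ beyond that.

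The price also determines the tolerable noise rate. By Theorem 1, a fraction $\beta$ of corrupted examples gives a long-run expected mistake rate of at most $c\beta P$. In the construction of Lemma 4, every example is mispredicted, while the long-run fraction of mislabeled examples is $O(1/P)$.

These are worst-case results. The lower bounds use specially chosen real-valued features and a start-up phase whose length depends on k and $\rho$. For deterministic rules they give fixed training sets, while for randomized rules the adversary observes the weights between examples. The four prices coincide for $k\le\rho$, so the results do not predict a gain from reordering the short lists tested in [1].

## 6. Conclusion

We have determined how the order of a k-best sweep affects its sensitivity to mislabeled examples. For long lists, the order returned by the decoder already reduces the price from $k$ to $k^{3/4}$, and no deterministic use of the scores does better. Shuffling reduces it to $\sqrt{k\log k}$ with $O(k)$ extra work. Removing the logarithm requires the feature vectors, and the MIRA-guided order then attains the optimal $\sqrt k$. We do not know whether the same separations occur under random label noise, or over many passes through one fixed training set.

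## Appendix

*(Proof of Lemma 4).* Besides attacks, the adversary uses two kinds of examples.

- A *pump* is given by (10) with $k$ entries, with all $a_j=0$, and with $b_j\mathbf g$ replaced by $\mathbf e_j/2$. Here $\mathbf e_1,\dots,\mathbf e_k$ are orthonormal and orthogonal to $\mathbf u$ and $\mathbf w$.
- A *repair* has one wrong labeling, with a unit difference vector $\mathbf f$ such that $\mathbf u\cdot\mathbf f=\gamma$ and $\mathbf w\cdot\mathbf f=-1/4$.

Fix $0<\eta\le1/16$ smaller than every positive number of the form $b_j\sum_{i\in A}b_i-a_j$, where $A$ is a set of entries. The statements about single examples below hold whenever $|\mathbf u\cdot\mathbf w|\le k$ and $W\ge W_0$, for a constant $W_0$ depending only on $k$, $\rho$, $\eta$ and the pattern.

*Repairs.* The solution of the two linear equations in the plane of $\mathbf u$ and $\mathbf w$ has norm tending to $\gamma$ as $W\to\infty$. An orthogonal component completes it to a unit vector, so a repair exists. It is clean and causes a mistake. It increases $\mathbf u\cdot\mathbf w$ by $\gamma$ and $\|\mathbf w\|^2$ by $1/2$.

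*Attacks and pumps.* As $W\to\infty$, we have $\|\mathbf f_j\|\le1/2+o(1)$ and $\|\mathbf f_*\|\le1$. Under $\mathbf u$, labeling $*$ has the score $3/4+o(1)$, and all others have scores at most $1/2+o(1)$. Since $\gamma\le1/5$, the example is mislabeled.

Throughout the sweep, the inner product of the weights with $\mathbf f_*$ is at least $W/4-2k>0$. So $*$ scores below the given labeling and never fires. The numbered labelings score above the given labeling, so all of them are listed.

Write $\mathbf v_j=b_j\mathbf g$ for an attack and $\mathbf v_j=\mathbf e_j/2$ for a pump. If the set $A$ has fired before $j$ is visited, then

$$
\Big(\mathbf w+\sum_{i\in A}\mathbf f_i\Big)\cdot\mathbf f_j=\sum_{i\in A}\mathbf v_i\cdot\mathbf v_j-a_j-\eta_j+r,\qquad r=\frac{(a_j+\eta_j)\sum_{i\in A}(a_i+\eta_i)}{W^2}.
$$

For large $W$ we have $0\le r<\eta_j$. By the choice of $\eta$, an attack fires exactly as its ideal sweep does, in every order. In a pump all $k$ numbered labelings fire. Since $2k\eta\le k/8$, identity (2) shows that an attack changes $\|\mathbf w\|^2$ by at least $-2Q^\circ-k/8$. A pump increases it by at least $k/4-k/8=k/8$.

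Both kinds of example multiply $\mathbf u\cdot\mathbf w$ by a factor in $(0,1]$. An attack then adds $\zeta\,\mathbf u\cdot\mathbf g$, where the final position satisfies $s\le\zeta\le k/2$, and $-1\le\mathbf u\cdot\mathbf g\le-0.9$.

*Cycles.* A cycle starts with $\mathbf u\cdot\mathbf w\in[0,\gamma)$. It consists of 18 pumps, one attack, and then repairs until $\mathbf u\cdot\mathbf w\ge0$. After the attack,

$$
-k/2\le\mathbf u\cdot\mathbf w<\gamma-0.9s<0.
$$

Hence $|\mathbf u\cdot\mathbf w|\le k$ before every example, and the cycle ends with $\mathbf u\cdot\mathbf w\in[0,\gamma)$. It contains at least $0.9\rho s-1\ge\rho s/2$ repairs, because $\rho s\ge5/2$. By (11), the change $\Delta$ of $\|\mathbf w\|^2$ over the cycle satisfies, conditionally on the past,

$$
\mathbb E\Delta\ge\frac{18k}8-2\Big(k+\frac{\rho s}8\Big)-\frac k8+\frac{\rho s}4=\frac k8\ge\frac18.
$$

A cycle has at most $19k+\rho k$ updates. Each changes $\|\mathbf w\|^2$ by at most $2\max_ja_j+2$ in absolute value. So some $K\ge1$, independent of $W$, bounds the absolute change over every part of a cycle. The adversary aborts if a cycle would start with $\|\mathbf w\|^2<W_0^2+K$. This keeps $W\ge W_0$ in every cycle that is played.

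Put $\theta=1/(8K^2)$. From $e^{-t}\le1-t+t^2$ for $|t|\le1$, we get $\mathbb Ee^{-\theta\Delta}\le1-\theta/8+\theta^2K^2=1$. Thus $\exp(-\theta\|\mathbf w\|^2)$, observed between cycles and stopped at an abort, is a non-negative supermartingale. By the maximal inequality, the probability of ever aborting is at most $1/2$, provided that the first cycle starts with

$$
\|\mathbf w\|^2\ge W_0^2+K+\theta^{-1}\ln2.\tag{12}
$$

*Start-up.* Suppose $\mathbf u\cdot\mathbf w=0$, as is true initially, and take a unit vector $\mathbf e$ orthogonal to $\mathbf u$ and $\mathbf w$. Present a mislabeled example with the single difference vector $\mathbf e/2-\gamma\mathbf u$, followed by a clean example with the single difference vector $\gamma\mathbf u$. Both fire. Together they restore $\mathbf u\cdot\mathbf w=0$ and add $1/4$ to $\|\mathbf w\|^2$. Some fixed number $B_0$ of these pairs therefore achieves (12).

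The adversary then plays up to $\lfloor(B-B_0)/19\rfloor$ cycles. Each uses 19 mislabeled examples and causes at least $\rho s/2$ mistakes. With probability at least $1/2$ all of them are played. ∎

*(Proof of Lemma 5).* Let all $a_j=h/2$. For $l=1,\dots,J$, take $n_l=6J^2h\,3^{J-l}$ entries of *level* $l$, each with the step $b=1/(2l)$. Their total number is at most $3J^23^Jh\le12^Jh$. An entry of level $l$ fires exactly when $\zeta\le lh$.

At most $2l^2h+1\le n_l/2$ entries of level $l$ can be visited while $\zeta\le lh$, since each advances $\zeta$ by $1/(2l)$. For $l=J$, this shows that every sweep ends at $\zeta>Jh$.

Let $X_l$ be the sum of the steps of the entries of level at least $l$ that are visited while $\zeta\le lh$. Let $Y_l$ be the part of $X_l$ due to levels greater than $l$, and put $Y_0=0$. An entry of level $i$ and step $b$ that fires at position $\zeta$ contributes

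$$
b\,(ih-\zeta)\le b\,h\cdot\big|\{l:1\le l\le i,\ \zeta\le lh\}\big|
$$

to $Q^\circ$. Summing gives $Q^\circ\le h\sum_lX_l$. The steps that begin within an interval of length $h$ have total length at most $h+1/2$, so

$$
X_l\le Y_{l-1}+h+1/2.\tag{13}
$$

While $\zeta\le lh$, at least $n_l/2$ entries of level $l$ are unvisited. All higher levels together contain fewer than $n_l/2$ entries, and their steps are shorter. In a uniformly random order, the next entry is uniform among the unvisited ones. Its conditional expected contribution to $Y_l$ is therefore at most its conditional expected contribution to $X_l-Y_l$. Summing over the sweep gives $\mathbb EY_l\le\mathbb EX_l/2$.

By (13) and induction, $\mathbb EX_l\le2h+1\le3h$ for all $l$. Hence $\mathbb EQ^\circ\le3Jh^2$. ∎
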